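# Gaussian Universality of Classical Spectrum Estimators for $L$-mixing Time-series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for spectrum estimates are usually computed as if the data were Gaussian. We justify this for $L$-mixing data of fixed dimension and constant mean. Consider a Bartlett or Welch estimator with $k$ segments of length $M$, bounded overlap, and normalized window entries of size $O(M^{-1/2})$. We couple a record of length $N$ with Gaussian data of the same mean and covariance so that, with high probability, the two estimates differ by $O\big(N^\epsilon k^{-1/2}(k^{-\theta}+M^{-1/4})\big)$ at all frequencies simultaneously. Here $\epsilon>0$ is arbitrary and $\theta>0$ is an absolute constant. The mean may be estimated, at the price of a start-up term in the online algorithm. The main tool is a coupling for arbitrary linear statistics. If the covariance is bounded below, then the image of the record under any matrix with unit columns is within $O(N^\epsilon)$ of a Gaussian vector in each given direction, however many rows the matrix has. Neither stationarity nor a representation by independent innovations is assumed. Examples show that the linear result fails for mixing coefficients of order $\tau^{-a}$ with $a<1$, and for degenerate covariances.

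## I. Introduction

Power spectral densities are estimated throughout signal processing and control, often by the Bartlett or Welch method. Both average the periodograms of $k$ segments of length $M$, cut from a record of length $N$. The error bars attached to these estimates normally come from calculations for Gaussian data. We ask how well those calculations describe a finite record that is dependent, nonlinear and non-Gaussian.

For the maximum deviation of a spectrum estimator, limit laws and Gaussian approximations are known under functional dependence or strong mixing conditions [4]–[7]. On the non-asymptotic side, Lamperski [2] bounded the error for Gaussian data and for linear filters of independent sub-Gaussian noise. Zheng and Lamperski [1] treated the $L$-mixing processes of Gerencsér [3]. They proved $O(1/\sqrt k)$ bounds at each frequency, for batch and online algorithms with estimated means. Their constants are products of mixing coefficients, do not depend on the frequency, and are conservative in their simulations. They name frequency-dependent bounds and non-stationary data as open directions.

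Our contribution is to reduce the $L$-mixing case to the Gaussian case.

- Theorem 1 couples any family of linear statistics with the same statistics of Gaussian data, provided the covariance is bounded below. Up to a factor $N^\epsilon$, the error is the influence of a single observation.
- Theorem 2 couples any $N^{1-\delta}$ quadratic forms with spread-out coefficients. It needs no lower bound on the covariance.
- Theorem 3 couples the entire Bartlett or Welch estimate, as a function of frequency. For the batch algorithm with the usual windows and overlaps, the error is polynomially smaller than $1/\sqrt k$ throughout the range $N^\delta\le M\le N^{1-\delta}$.

For scalar data, this yields a frequency-dependent error bound whose leading term contains no mixing coefficient.

Gaussian couplings of partial sums go back to [8]. They were extended to functions of independent innovations in [9], and to non-stationary ones in [10]. Sharp dependence conditions for stationary partial sums are the subject of [11]. In spectral terms, partial sums describe a single frequency. In high dimensions, couplings for independent vectors appear in [12], [13], and dimension-free coordinatewise bounds in [14]. The closest result for dependent vectors is [15]. It bounds the Euclidean error, assumes independent innovations, and loses a power of $N$ when dependence decays polynomially. Theorem 1 bounds the error in each direction and needs only summable mixing coefficients.

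Several ideas in the proofs are borrowed. Integrating a score along a smoothing flow comes from [16], [17], [13]. Stein's method for dependence on many scales appears in [18], and averaging over dyadic grids comes from [19]. Replacing randomly grouped variables in a polynomial follows [20], [21]. The normalization by column norms is that of vector balancing [22]. The main new steps are the score estimate in Lemma 5 and the choice of a flow to which it applies.

Section II sets up the problem and Section III states the results. Section IV develops the $L$-mixing tools. Sections V and VI prove the supporting lemmas and the main results. Section VII gives examples, and Section VIII concludes.

## II. Problem Setup

### A. Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For integer intervals $J,J'$, the length of $J$ is $|J|$, and $w_J$ and $P_{JJ'}$ are restrictions of a vector and a matrix. The letters $\zeta,\zeta'$ denote auxiliary standard Gaussian vectors.

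Probability spaces are enlarged when needed, and couplings that share a marginal are glued by regular conditional laws. A *Gaussian counterpart* of a random vector is a Gaussian vector on the same space with the same mean and covariance.

We use the Marcinkiewicz–Zygmund inequality. For independent centered Euclidean vectors and $q\ge2$, there is an absolute constant $C$ with

$$\Big\|\sum_i Z_i\Big\|_q\le C\sqrt q\Big(\sum_i\|Z_i\|_q^2\Big)^{1/2}.\tag{1}$$

### B. Problem and Algorithm

The data $y[t]\in\mathbb R^n$ have constant mean $\mu$. Fix $1\le K\le M$ and a unit vector $v\in\mathbb R^M$, and put $w_l(s)=v_le^{-j2\pi ls}$. The Bartlett method is the case $K=M$, $v_l=M^{-1/2}$. The record length is $N=(k-1)K+M\ge2$. Following [1], set

$$\hat y_i(s)=\sum_{l<M}w_l(s)y[iK+l],\qquad h(s)=\sum_{l<M}w_l(s),\qquad \hat\mu_i=\frac1{iM}\sum_{i'<i}\sum_{l<M}y[i'K+l],$$

with $\hat\mu_0=0$. The estimators are

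$$\hat\Phi_k(s)=\frac1k\sum_{i<k}\big(\hat y_i(s)-h(s)m_i\big)\big(\hat y_i(s)-h(s)m_i\big)^\star .$$

The *known-mean* estimator has $m_i=\mu$. The *batch* algorithm has $m_i=\hat\mu_k$, and the *online* algorithm has $m_i=\hat\mu_i$. Let $\tilde y_i(s)=\hat y_i(s)-h(s)\mu$, and let $\bar\Phi(s)$ be the expectation of the known-mean estimator. We assume that, for a constant $\kappa$,

$$\lceil M/K\rceil\le\kappa,\qquad \max_l|v_l|\le\kappa M^{-1/2}.\tag{2}$$

### C. Background on $L$-mixing Processes

Let $(\mathcal F_t)$ be increasing and $(\mathcal F_t^+)$ decreasing $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$. For a process adapted to $(\mathcal F_t)$, define

$$\gamma_q(\tau,y)=\sup_{t\ge\tau}\big\|y[t]-\mathbb E[y[t]\mid\mathcal F^+_{t-\tau}]\big\|_q,\qquad \Gamma_{d,q}(y)=\sum_{\tau\ge0}\gamma_q(\tau,y).$$

The process is *$L$-mixing* if $\sup_t\|y[t]\|_q$ and $\Gamma_{d,q}(y)$ are finite for all $q\ge1$.

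### D. Splitting Properties of the Data

Only one consequence of $L$-mixing is needed. A centered real vector $x=(x_t)_{0\le t<N}$ belongs to the class $\mathcal S_q(\Gamma)$ if $\max_t\|x_t\|_q\le\Gamma$ and there is a sequence $\phi\ge0$ with $\sum_{\tau\ge0}\phi(\tau)\le\Gamma$ that has the following property. For every $b$ there is a copy $x'$ of $x$, independent of $(x_t)_{t<b}$, such that

$$\|x_t-x_t'\|_q\le\phi(t-b)\qquad(t\ge b).$$

We put $\phi(\tau)=0$ for $\tau<0$.

**Lemma 1.** *Let $q\ge2$.*

*(a) If $y$ is $L$-mixing, the vector obtained by stacking $y[t]-\mathbb Ey[t]$, $t<N$, belongs to $\mathcal S_q(4n\Gamma_{d,q}(y))$.*

*(b) If $x\in\mathcal S_q(\Gamma)$, its Gaussian counterparts belong to $\mathcal S_q(\sqrt{2q}\,\Gamma)$.*

*(c) If $x\in\mathcal S_q(\Gamma)$, then $\mathcal S_q(\Gamma)$ contains every concatenation of independent blocks, each distributed as the restriction of $x$ to an interval. If $\zeta$ is independent of $x$ and $\delta\ge0$, then $x+\delta\zeta\in\mathcal S_q(\Gamma+\delta\sqrt q)$.*

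## III. Approximation Analysis

### A. Approximation of Linear Statistics

Gerencsér's inequality bounds a weighted sum of $L$-mixing data by the Euclidean norm of its weights. The next theorem shows that, after a Gaussian term is subtracted, only the largest weight matters. It also treats any number of sums at once.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $q\ge8$ and $\nu\in(0,1)$. Let $x\in\mathcal S_q(\Gamma)$ have length $N$ and covariance $\Sigma\succeq\sigma^2I$, where $\sigma>0$. Put*

$$\Lambda=q\,(\Gamma/\sigma)\,(N/\nu)^{1/q}\log_2(2N).$$

*For every real matrix $A$ whose $N$ columns have norm at most $1$, there is a Gaussian counterpart $g$ of $x$ such that*

$$\mathbb P\big(|e^\top A(x-g)|>\sigma\Lambda^c\big)\le\nu\qquad\text{for every unit vector }e.$$

*Remark 1.* For $L$-mixing data, fixed $\sigma$ and $\nu=N^{-D}$, a large $q$ makes the error $O(N^\epsilon)$. If $\Gamma_{d,q}(y)$ grows polynomially in $q$, as in the examples of [1], then $q\asymp\log N$ makes it polylogarithmic. The statistic $e^\top Ax$ itself can have size $\sqrt N$.

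**Corollary 1.** *Let $y$ be $L$-mixing, and suppose that the covariance matrix of the record is at least $\sigma^2I$, where $\sigma>0$. Let $\Omega$ be a set of $d\le N$ frequencies, and let $\epsilon,D>0$. There is a Gaussian counterpart $g$ of the record such that, with probability at least $1-N^{-D}$,*

$$\max_{s\in\Omega}\max_{r\le N}\Big|\sum_{t<r}(y[t]-g[t])e^{-j2\pi st}\Big|\le C\sqrt d\,N^\epsilon .$$

Here and in the next subsection, $C$ depends only on $\epsilon,D,n,\kappa$, on the mixing constants, and on $\sigma$ when a lower bound on the covariance is used. The couplings may depend on $\epsilon$ and $D$.

### B. Main Results

**Theorem 2.** *There is an absolute constant $\theta\in(0,1/6]$ with the following property. Let $x$ have length $N\ge2$ and belong to $\mathcal S_q(\Gamma_q)$ for every $q$. Let $\epsilon,D>0$, $1\le M\le N$ and $d\le N^D$. Let $Q_1,\dots,Q_d$ be real symmetric matrices whose rows have norm at most $1$ and whose entries have modulus at most $M^{-1/2}$. There is a Gaussian counterpart $g$ of $x$ such that, with probability at least $1-N^{-D}$,*

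$$\max_{i\le d}|x^\top Q_ix-g^\top Q_ig|\le CN^{1/2+\epsilon}\Big((d/N)^\theta+M^{-1/4}\Big).$$

*If the covariance of $x$ is at least $\sigma^2I$ with $\sigma>0$, one may take $\theta=1/6$.*

**Theorem 3.** *Let $y$ be $L$-mixing with constant mean $\mu$, assume (2), and let $\epsilon,D>0$. There is a Gaussian counterpart $g$ of the record with the following property. Let $\hat\Phi_k^g$ be the estimate computed from $g$. With probability at least $1-N^{-D}$, the known-mean and batch estimators satisfy*

$$\sup_s\big\|\hat\Phi_k(s)-\hat\Phi^g_k(s)\big\|_F\le\mathcal E:=\frac{CN^\epsilon}{\sqrt k}\Big(k^{-\theta}+M^{-1/4}\Big).$$

*The online estimator satisfies the same bound with $CN^\epsilon|\mu|\sqrt M/k$ added. The exponent $\theta$ is that of Theorem 2. It can be taken to be $1/6$ if the covariance of the record is at least $\sigma^2I$ with $\sigma>0$.*

*Remark 2.* For stationary data, the last condition holds when the spectral density satisfies $\Phi(s)\succeq\sigma^2I$. Theorem 3 transfers any simultaneous error band from Gaussian data to $L$-mixing data. For the batch algorithm, the band is widened by $\mathcal E$ and loses at most $N^{-D}$ in coverage.

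**Corollary 2.** *In Theorem 3, let $n=1$ and use the known-mean or batch estimator. Put*

$$V_k(s)=\frac1{k^2}\sum_{i,i'<k}\Big(\big|\mathbb E[\tilde y_i(s)\tilde y_{i'}(s)^\star]\big|^2+\big|\mathbb E[\tilde y_i(s)\tilde y_{i'}(s)]\big|^2\Big).$$

*Let $\Omega$ be a finite set of frequencies, $\nu\in(0,1)$, and $r=\ln(2|\Omega|/\nu)$. With probability at least $1-\nu-N^{-D}$,*

$$|\hat\Phi_k(s)-\bar\Phi(s)|\le\sqrt{2rV_k(s)}+Cr/k+\mathcal E\qquad\text{for all }s\in\Omega.$$

The leading term depends only on covariances. For example, take the Bartlett method on stationary uncorrelated data. Then $V_k(s)=\Phi(s)^2/k$ at the frequencies $s=l/M\in(0,1/2)$.

## IV. Variations on Classical $L$-mixing Results

Throughout this section $x\in\mathcal S_q(\Gamma)$ with $q\ge8$, and $C$ is absolute. Vectors and matrices are extended by zero outside $[0,N)$.

Let $\bar N=2^{\lceil\log_2N\rceil}$. For $\omega\in\{0,\dots,\bar N-1\}$, let $\mathcal D_\omega$ consist of the *root* $[-\omega,2\bar N-\omega)$ and all intervals obtained from it by repeated halving. Intervals of equal length form a *level*. We write $\operatorname{Av}$ for the average over $\omega$, and sums over $J$ run through $\mathcal D_\omega$.

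Let $J^-$ and $J^+$ be the left and right halves of $J$. Put $\phi_J(t)=\phi(t-\min J^+)1_J(t)$, and put $\phi_J=\Gamma1_J$ for singletons. A given interval of length $R$ lies in $\mathcal D_\omega$ for at most a fraction $2/R$ of the shifts. Hence

$$\sum_t\phi_J(t)\le\Gamma,\qquad \operatorname{Av}\sum_{|J|=R}\phi_J(t)\le\frac{2\Gamma}R.\tag{3}$$

The first lemma is our substitute for independent innovations.

**Lemma 2.** *For each $\omega$ there are random vectors $x^J$, $J\in\mathcal D_\omega$, with these properties:*

1. *$x^J$ has the law of $x1_J$, and $x^J=x$ at the root.*
2. *For pairwise disjoint intervals $J$, the families $(x^I)_{I\subseteq J}$ are independent.*
3. *The vector $\Delta_J=x^J-x^{J^-}-x^{J^+}$ satisfies $\|\Delta_J(t)\|_q\le\phi_J(t)$. Here $x^{J^\pm}=0$ for singletons.*

*In particular, the $\Delta_J$ are centered and $x^J=\sum_{I\subseteq J}\Delta_I$.*

*Proof.* Splitting at $b=\min J^+$ gives a joint law for $(x1_J,\,x1_{J^-},\,x'1_{J^+})$ in which the last two vectors are independent. Start with independent singletons and move up the tree. Draw $x^J$ from this law conditionally on $(x^{J^-},x^{J^+})$, using fresh randomness. The root then has the law of $x$. Glue the trees for all $\omega$ to $x$ at their roots. ∎

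For a deterministic vector $w$, put $\xi_J=\sum_t|w_t|\phi_J(t)$, so that $\|w^\top\Delta_J\|_q\le\xi_J$. The Cauchy–Schwarz inequality and (3) give

$$\xi_J\le\Gamma|w_J|,\qquad\operatorname{Av}\sum_{|J|=R}\xi_J^2\le\frac{2\Gamma^2|w|^2}{R}.\tag{4}$$

The next lemma contains a version of Gerencsér's inequality.

**Lemma 3.** *For $R\ge1$,*

$$\operatorname{Av}\Big\|\sum_{|J|\ge R}w^\top\Delta_J\Big\|_q\le\frac{C\sqrt q\,\Gamma|w|}{\sqrt R}.$$

*For deterministic matrices $B,Q$ and disjoint $J,J'\in\mathcal D_\omega$,*

$$\|Bx\|_q\le C\sqrt q\,\Gamma\|B\|_F,\qquad\|(x^J)^\top Qx^{J'}\|_q\le Cq\Gamma^2\|Q_{JJ'}\|_F.$$

*Proof.* Apply (1) on each level, use (4), and sum a geometric series. The case $R=1$ bounds $\|w^\top x\|_q$. Applying this to the rows of $B$, with Minkowski's inequality in $L_{q/2}$, bounds $\|Bx\|_q$. For the last claim, condition on $x^{J'}$ and use these two bounds in turn. ∎

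**Lemma 4.** *Let $Q$ be symmetric, and put $\Theta=Cq^{3/2}\Gamma^2\log_2(2N)$.*

*(a) $\|x^\top Qx-\mathbb E\,x^\top Qx\|_{q/2}\le\Theta\|Q\|_F$.*

*(b) Let $\ell\le N$ be a power of two, and put $\tilde x=\sum_{J\in\mathcal D_0,\,|J|=\ell}x^J$. If the rows of $Q$ have norm at most $1$, then $Y=x^\top Qx-\tilde x^\top Q\tilde x$ satisfies $\|Y-\mathbb EY\|_{q/2}\le\Theta\sqrt{N/\ell}$.*

*Proof.* Take $\omega=0$ and put $r_J=(x^J+x^{J^-}+x^{J^+})^\top Q\Delta_J$. Telescoping down the tree gives

$$x^\top Qx=\sum_J\Big(2(x^{J^-})^\top Qx^{J^+}+r_J\Big).$$

By Lemma 3, the first term has $L_q$ norm at most $Cq\Gamma^2\|Q_{J^-J^+}\|_F$. By Lemma 3 and Hölder's inequality, $\|r_J\|_{q/2}$ is at most $C\sqrt q\,\Gamma^2$ times the largest norm of a row indexed by $J$. Summands on one level are independent, so centering them and applying (1) proves (a).

For (b), put $\tilde x^J=\tilde x1_J$. Telescoping both forms down to length $\ell$ gives

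$$Y=\sum_{|J|>\ell}\Big(r_J+2(x^{J^-}-\tilde x^{J^-})^\top Qx^{J^+}+2(\tilde x^{J^-})^\top Q(x^{J^+}-\tilde x^{J^+})\Big).$$

The vector $x^{J^-}-\tilde x^{J^-}$ is the sum of the $\Delta_I$ with $I\subseteq J^-$ and $|I|>\ell$. By independence, each of these satisfies $\|\Delta_I^\top Qx^{J^+}\|_q\le C\sqrt q\,\Gamma^2$. Apply (1) on each level, conditionally on $x^{J^+}$. This bounds the second term in $L_q$ by $Cq\Gamma^2\sqrt{|J|/\ell}$. The third term is treated in the same way, using Lemma 1(c). Finally, apply (1) to the centered summands on each level. ∎

The last lemma is the key estimate. For Gaussian $x$, the vector $\rho$ below is zero.

**Lemma 5.** *There are absolute constants $c_1,C$ with the following property. Assume the hypotheses of Theorem 1 with $\sigma=1$. Put $p=q/4$ and $p'=p/(p-1)$. Let $B$ be a matrix such that $P=B^\top B$ satisfies*

$$P_{tt}\le\alpha^2,\qquad(P^2)_{tt}\le\beta^2\qquad\text{for all }t,$$

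*where $0<\alpha\le\Lambda^{-c_1}$. With $\zeta$ independent of $x$, set*

$$Z=Bx+\zeta,\qquad\rho=\mathbb E[x-\Sigma B^\top\zeta\mid Z].$$

*Then, for every vector $w$ and every Borel function $f$ with $|f|\le1$,*

$$\big|\mathbb E[w^\top\rho\,f(Z)]\big|\le\Lambda^C(\alpha+\beta)\,|w|\,\big(\|f(Z)\|_{p'}+\nu\big).$$

## V. Proofs of Supporting Lemmas

### A. Proof of Lemma 1

(a) Given $b$, put $t_0=\lfloor b/n\rfloor$. Draw $x'$ from the conditional law of $x$ given $\mathcal F_{t_0}^+$, using fresh randomness. Then $x'$ is a copy of $x$ that is independent of $\mathcal F_{t_0}$. For $t\ge b$,

$$\|x_t-x_t'\|_q\le2\gamma_q(\lfloor t/n\rfloor-t_0,y).$$

So we may take $\phi(\tau)=2\gamma_q(\lfloor\tau/n\rfloor,y)+2\gamma_q(\lfloor\tau/n\rfloor+1,y)$. Also $\|x_t\|_q\le\gamma_q(0,y)$.

(b) Let $\bar g=\mathbb E[g\mid(g_t)_{t<b}]$, and let $\bar g'$ be an independent copy of $\bar g$. Then $g-\bar g+\bar g'$ is a copy of $g$ that is independent of $(g_t)_{t<b}$. Since covariances agree, $\|\bar g_t\|_2$ is the norm of the projection of $x_t$ on the linear span of $(x_u)_{u<b}$. This projection annihilates $x_t'$, so $\|\bar g_t\|_2\le\phi(t-b)$ for $t\ge b$. Hence $\|\bar g_t-\bar g_t'\|_q\le\sqrt{2q}\,\phi(t-b)$.

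(c) Split the block that contains $b$, resample the earlier blocks, and keep the later ones. For the noise, resample $\zeta_t$ for $t<b$ only. ∎

### B. Proof of Lemma 5

Write $a\lesssim b$ if $a\le\Lambda^Cb$ with $C$ absolute. Take $\zeta$ independent of all the trees in Lemma 2. By (3) and Lemma 3,

$$\|x^J\|_q\lesssim\sqrt{|J|},\quad\|Bx^J\|_q\lesssim\alpha\sqrt{|J|},\quad\|\Delta_J\|_q\lesssim1,\quad\|B\Delta_J\|_q\lesssim\alpha.\tag{5}$$

**Step 1: choice of a scale.** For a power of two $m$, put

$$H=\max_\omega\Big(\max_{|J|\le m}|Bx^J|+\sum_R\max_{|J|=R}|B\Delta_J|\Big).$$

There are at most $16N^2$ pairs $(\omega,J)$. So (5) gives $\sqrt p\,\|H\|_q\le\Lambda^{c_2-2}\alpha\sqrt m$ for an absolute $c_2$. Take $c_1>c_2$, and choose $m$ with $\frac12\Lambda^{-c_2}<\alpha\sqrt m\le\Lambda^{-c_2}$. Then $m^{-1/2}\lesssim\alpha$, and Markov's inequality gives

$$\mathbb P(H>p^{-1/2})\le\Lambda^{-2q}\le(\nu/N)^2.\tag{6}$$

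Let $\bar x=\operatorname{Av}\sum_{|J|\le m}\Delta_J$ and $\Sigma'=\mathbb E[x\bar x^\top]$. By Lemma 3,

$$\|w^\top(x-\bar x)\|_q\le\frac{C\sqrt q\,\Gamma|w|}{\sqrt m},\qquad\|\Sigma-\Sigma'\|\le\frac{Cq\Gamma^2}{\sqrt m}.$$

Fix $c_1$ large enough that the last bound is at most $1/2$. Since $\Sigma\succeq I$, the vector $w'=(\Sigma')^{-1}\Sigma w$ satisfies $|w'|\le2|w|$ and $|w'-w|\lesssim\alpha|w|$. Thus $\|w^\top x-(w')^\top\bar x\|_q\lesssim\alpha|w|$, while $\Sigma w=\Sigma'w'$.

Define $F(u)=\mathbb Ef(Bu+\zeta)$. This function is smooth, and $\nabla F(u)=B^\top\mathbb E[\zeta f(Bu+\zeta)]$. After applying Hölder's inequality and renaming $w'$ as $w$, it suffices to prove the asserted bound for

$$\mathcal R=\mathbb E[w^\top\bar x\,F(x)]-(\Sigma'w)^\top\mathbb E\nabla F(x).$$

**Step 2: expansion along a tree.** Fix $\omega$ and put

$$X_J=w^\top\Delta_J\,1\{|J|\le m\},\qquad Y_J=\sum_{I\subsetneq J}X_I,\qquad u_J=x-\sum_{I\supsetneq J}\Delta_I .$$

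The vector $u_J-x^J$ is the sum of the $\Delta_I$ with $I\cap J=\emptyset$. It is independent of the centered variable $X_J$, so $\mathbb E[X_JF(u_J-x^J)]=0$. For any function $F_0$, telescoping over the ancestors of $J$ gives

$$F_0(x)-F_0(u_J)=\sum_{I\supsetneq J}\big(F_0(u_I)-F_0(u_I-\Delta_I)\big).\tag{7}$$

Consequently,

$$\mathbb E\sum_JX_JF(x)=\mathbb E\sum_J\Big(X_J\big(F(u_J)-F(u_J-x^J)\big)+Y_J\big(F(u_J)-F(u_J-\Delta_J)\big)\Big).$$

Put $\psi_J=X_Jx^J+Y_J\Delta_J$. Expand both differences to first order at $u_J$, with integral remainder. Then move each gradient from $u_J$ to $x$ by applying (7) to $\nabla F$. The result is

$$\mathbb E\sum_JX_JF(x)=\mathbb E\sum_J\psi_J^\top\nabla F(x)-\int_0^1\mathbb E\big[(1-\vartheta)\mathcal T_1+\mathcal T_2\big]\,d\vartheta,\tag{8}$$

where

$$\mathcal T_1=\sum_JX_J\nabla^2F(u_J-\vartheta x^J)[x^J,x^J],\qquad\mathcal T_2=\sum_J\nabla^2F(u_J-\vartheta\Delta_J)[W_J,\Delta_J],$$

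$$W_J=(1-\vartheta)Y_J\Delta_J+\sum_{I\subsetneq J}\psi_I .$$

Identity (8) also holds with a linear function in place of $F$. This shows that $\operatorname{Av}\sum_J\mathbb E\psi_J=\Sigma'w$. Therefore

$$\mathcal R=\operatorname{Av}\mathbb E\sum_J(\psi_J-\mathbb E\psi_J)^\top\nabla F(x)-\int_0^1\operatorname{Av}\mathbb E\big[(1-\vartheta)\mathcal T_1+\mathcal T_2\big]\,d\vartheta.\tag{9}$$

**Step 3: the gradient term.** By (1) and (4), $\|Y_J\|_q\lesssim|w_J|$. Put $\eta_J^2=|J|\xi_J^2+|w_J|^2$. Then (4) and (5) give

$$\operatorname{Av}\sum_J\eta_J^2\lesssim|w|^2,\qquad\|\psi_J\|_{q/2}\lesssim\eta_J,\qquad\|B\psi_J\|_{q/2}\lesssim\alpha\eta_J.$$

The $\psi_J$ on one level are independent. So (1) gives

$$\operatorname{Av}\Big\|B\sum_J(\psi_J-\mathbb E\psi_J)\Big\|_p\lesssim\alpha|w|.$$

By the formula for $\nabla F$ and Hölder's inequality, the first term of (9) is $\lesssim\alpha|w|\,\|f(Z)\|_{p'}$.

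The $\psi_J$ on one level also have disjoint supports. Hence $\|W_J\|_{q/2}^2\lesssim\sum_{I\subseteq J}\eta_I^2$, and for each length $R$,

$$\operatorname{Av}\sum_{|J|=R}\|W_J\|_{q/2}^2\lesssim|w|^2.\tag{10}$$

**Step 4: a bound for Hessian terms.** Let $(a_i,b_i,z_i)$ be at most $16N^2$ triples of vectors that are functions of the trees and satisfy $|Bz_i|\le H$. Put

$$G=\sum_{i,i'}|a_i^\top Pa_{i'}|\,|b_i^\top Pb_{i'}|.$$

We claim that

$$\Big|\mathbb E\sum_i\nabla^2F(x-z_i)[a_i,b_i]\Big|\le Cp\,\|G\|_{p/2}^{1/2}\big(\|f(Z)\|_{p'}+\nu\big).\tag{11}$$

Let $\mathcal I_r(T)$ be the contraction of a tensor $T$ with the $r$th Hermite tensor of $\zeta$. Gaussian hypercontractivity [23, Theorem 5.10] gives $\|\mathcal I_r(T)\|_p\le p^{r/2}\sqrt{r!}\,|T|$ for deterministic $T$. Write $\mathbb E_\zeta$ for integration over $\zeta$ only. A Gaussian change of measure gives

$$F(x+u)=\mathbb E_\zeta\Big[f(Z)\,e^{\zeta^\top Bu-|Bu|^2/2}\Big]=\mathbb E_\zeta\Big[f(Z)\sum_{r\ge0}\frac{\mathcal I_r((Bu)^{\otimes r})}{r!}\Big].$$

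Differentiating twice shows that the sum in (11) equals $\mathbb E_\zeta[f(Z)\Psi]$, where

$$\Psi=\sum_{r\ge0}\frac1{r!}\,\mathcal I_{r+2}\Big(\sum_iBa_i\otimes Bb_i\otimes(-Bz_i)^{\otimes r}\Big).$$

The tensor in the $r$th term has squared norm at most $GH^{2r}$. On the event $H\le p^{-1/2}$, it follows that

$$(\mathbb E_\zeta|\Psi|^p)^{1/p}\le p\sqrt G\sum_r\frac{\sqrt{(r+2)!}}{r!}\le Cp\sqrt G.$$

Hölder's inequality now bounds the contribution of this event. On its complement, use $|\nabla^2F[a,b]|\le\sqrt2\,|Ba||Bb|$, which holds because $|f|\le1$. The sum is then at most $CN\sqrt G$. By (6) and Cauchy–Schwarz, this contributes at most $C\nu(\mathbb EG)^{1/2}$. This proves (11).

All evaluation points in $\mathcal T_1$ and $\mathcal T_2$ that have nonzero coefficients are of the form required in (11). We treat one level at a time, using

$$\sum_{|J'|=R}\|P_{JJ'}\|_F^2=\sum_{t\in J}(P^2)_{tt}\le R\beta^2\qquad(|J|=R).\tag{12}$$

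This holds even when $J$ and the $J'$ come from different trees.

**Step 5: the term $\mathcal T_1$.** Fix $\omega$ and $R\le m$. In (11), take $a_J=X_Jx^J$ and $b_J=x^J$ for $|J|=R$. Use Lemma 3 for $J\ne J'$ and (5) for $J=J'$. Since $p/2\le q/6$, Hölder's inequality gives

$$\|G\|_{p/2}\lesssim\sum_{J\ne J'}\xi_J\xi_{J'}\|P_{JJ'}\|_F^2+\alpha^4R^2\sum_J\xi_J^2\le(\alpha^2+\beta^2)R\sum_J\xi_J^2 .$$

The second inequality uses (12) and $\alpha^2R\le1$. By (4), $\operatorname{Av}\|G\|_{p/2}^{1/2}\lesssim(\alpha+\beta)|w|$.

**Step 6: the term $\mathcal T_2$.** Here we average over $\omega$ *before* applying (11). Fix $R$. Use the indices $i=(\omega,J)$ with $|J|=R$, and take $a_i=W_J/\bar N$ and $b_i=\Delta_J$. The vector $W_J$ is supported on $J$. So, whatever the dependence between trees,

$$|W_J^\top PW_{J'}|\le|W_J||W_{J'}|\,\|P_{JJ'}\|_F,\qquad\|\Delta_J^\top P\Delta_{J'}\|_{q/2}\le\pi_{JJ'}:=\sum_{t,u}|P_{tu}|\phi_J(t)\phi_{J'}(u).$$

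For fixed $J$, Cauchy–Schwarz and (3) give

$$\operatorname{Av}\sum_{|J'|=R}\pi_{JJ'}^2\le\Gamma^2\sum_{t,u}P_{tu}^2\phi_J(t)\operatorname{Av}\sum_{|J'|=R}\phi_{J'}(u)\le\frac{2\Gamma^4\beta^2}R.$$

The factor $1/R$ cancels the factor $R$ in (12). Indeed, another application of Cauchy–Schwarz gives

$$\operatorname{Av}\sum_{|J'|=R}\|P_{JJ'}\|_F\,\pi_{JJ'}\le\sqrt2\,\Gamma^2\beta^2.$$

Hölder's inequality, the inequality $2ab\le a^2+b^2$, and (10) now yield

$$\|G\|_{p/2}\le\sqrt2\,\Gamma^2\beta^2\operatorname{Av}\sum_{|J|=R}\|W_J\|_{q/2}^2\lesssim\beta^2|w|^2.$$

Insert Steps 5 and 6 in (11) and sum over the levels. Together with Step 3, this bounds (9) as required. ∎

## VI. Proofs of Main Results

### A. Proof of Theorem 1

By scaling, assume $\sigma=1$. We keep the notation $\lesssim$.

**The flow.** Put $\lambda_0=\Lambda^{c_1}$ and $S=(A\Sigma A^\top+\lambda_0^2I)^{1/2}$. Then $AA^\top\preceq S^2$, and Lemma 3 gives $1\le\|S\|\lesssim\sqrt N$. For $\lambda>0$, define

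$$T_\lambda=(\lambda_0^2+\lambda^2)I+2\lambda S,\qquad U_\lambda=(S+\lambda I)^{-1}\big(Ax+T_\lambda^{1/2}\zeta\big),\qquad B_\lambda=T_\lambda^{-1/2}A,$$

with $\zeta$ independent of $x$. Since $T_\lambda=(S+\lambda I)^2-A\Sigma A^\top$, differentiation gives

$$\frac{dU_\lambda}{d\lambda}=-(S+\lambda I)^{-2}A\big(x-\Sigma B_\lambda^\top\zeta\big).\tag{13}$$

The matrix $P=B_\lambda^\top B_\lambda$ has $P_{tt}\le(\lambda_0^2+\lambda^2)^{-1}$. The term $2\lambda S$ in $T_\lambda$ ensures that

$$P^2\preceq A^\top T_\lambda^{-1}S^2T_\lambda^{-1}A\preceq\frac{A^\top A}{4\lambda^2}.$$

So Lemma 5 applies to $B_\lambda$, with $\alpha+\beta\le2/\lambda$. Its variable $Z$ is an invertible linear function of $U_\lambda$. We may therefore write its vector $\rho$ as $\rho_\lambda(U_\lambda)$. By Bayes' formula, $\rho_\lambda(u)$ is jointly Borel.

**The coupling.** We use the superposition principle [24, Theorem 8.2.1]. Suppose that a weakly continuous curve of laws on a compact time interval solves the continuity equation, with a velocity field that is square integrable along the curve. Then there is a random absolutely continuous path that has these marginals and follows that velocity field.

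By (13), the laws of $U_\lambda$ solve the continuity equation with velocity $-(S+\lambda I)^{-2}A\rho_\lambda$. Put $\lambda_1=1/\|S\|$. In the variable $1/\lambda\in[0,1/\lambda_1]$, the vector $U_\lambda$ is a linear function of $(x,\zeta)$ with smooth coefficients, and $U_\infty=\zeta$. The principle therefore gives a path $\tilde U_\lambda$, $\lambda\in[\lambda_1,\infty]$, with the same marginals as $U_\lambda$.

For a unit vector $e$, put $w_\lambda=A^\top(S+\lambda I)^{-2}Se$. Then

$$Y:=e^\top S(\tilde U_{\lambda_1}-\tilde U_\infty)=\int_{\lambda_1}^\infty w_\lambda^\top\rho_\lambda(\tilde U_\lambda)\,d\lambda .$$

Since $AA^\top\preceq S^2$, we have $|w_\lambda|\le\min\{1,\|S\|^2/\lambda^2\}$. Hence

$$\int_{\lambda_1}^\infty|w_\lambda|\,\frac{d\lambda}\lambda\le2\ln\|S\|+\frac12\lesssim1.$$

Let $\pi_r=\mathbb P(|Y|>r)$. For each $\lambda$, apply Lemma 5 with the function $\mathbb E[\operatorname{sgn}(Y)1\{|Y|>r\}\mid\tilde U_\lambda]$. Integrating over $\lambda$ gives

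$$r\pi_r\le\mathbb E\big[|Y|1\{|Y|>r\}\big]\lesssim\pi_r^{1-1/p}+\nu .$$

If $\pi_r\ge\nu/2$, this forces $r\lesssim(2/\nu)^{1/p}+2\lesssim1$. Thus $\mathbb P(|Y|>\Lambda^C)\le\nu/2$ for an absolute $C$.

**Removing the noise.** Glue the path to $(x,\zeta)$ so that $\tilde U_{\lambda_1}=U_{\lambda_1}$. The vector $S\tilde U_\infty$ is Gaussian with covariance $S^2$. We can therefore write it as $Ag+\lambda_0\zeta'$, where $g$ is a Gaussian counterpart of $x$ and $\zeta'$ is independent of $g$. This construction does not involve $e$, and

$$A(x-g)=S(\tilde U_{\lambda_1}-\tilde U_\infty)+\lambda_1U_{\lambda_1}-T_{\lambda_1}^{1/2}\zeta+\lambda_0\zeta'.$$

We have $\lambda_1\le1$ and $T_{\lambda_1}\preceq(\lambda_0^2+3)I$. Also $\|e^\top U_{\lambda_1}\|_q\lesssim1$ by Lemma 3, since its coefficient vectors for $x$ and $\zeta$ have norm at most $1$. So the last three terms have $L_q$ norm $\lesssim1$ in the direction $e$. Markov's inequality completes the proof. ∎

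### B. Proof of Corollary 1

Take as rows the real and imaginary parts of $e^{-j2\pi st}1_J(t)$, for each $s\in\Omega$, each $J\in\mathcal D_0$, and each coordinate of $y$. The columns have norm $O(\sqrt{d\log N})$. Every initial interval is a disjoint union of $O(\log N)$ members of $\mathcal D_0$. Apply Lemma 1(a) and Theorem 1 with large $q$, and take a union bound over the rows. ∎

### C. Proof of Theorem 2

We say that an event is *likely* if it fails with probability at most $N^{-D'}$, where $D'$ is large enough for the polynomially many union bounds below. Suppose that a variable has $L_q$ norm $O(b\log N)$ for every $q$. By Markov's inequality, it is then likely to be $O(N^\epsilon b)$. If $d>N$, Lemma 4(a) already proves the theorem for any coupling, so assume $d\le N$.

**Independent blocks.** Choose a power of two $\ell$ with $\sqrt M/2<\ell\le\sqrt M$. Form $\tilde x$ as in Lemma 4(b), and form $\tilde g$ from $g$ in the same way, using Lemma 1(b). Then $\tilde g$ is Gaussian and has the covariance of $\tilde x$. Each of these replacements is likely to change the centered quadratic forms by $O(N^{1/2+\epsilon}M^{-1/4})$.

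**Colors.** Give each block of length $\ell$ one of $L$ colors, where $L\le N$ is chosen below. Write $Q_i=Q_i^{=}+Q_i^{\ne}$, where $Q_i^=$ keeps the entries whose two indices have the same color.

Suppose that the colors are independent and uniform. In a given row of $Q_i^=$, the block of the row index contributes at most $\ell/M$ to the squared norm. Given its color, the other blocks contribute independent amounts in $[0,\ell/M]$, with total mean at most $1/L$. Bernstein's inequality and a union bound therefore give a fixed coloring with

$$\|Q_i^=\|_F^2\le CN\Big(\frac1L+\frac{\ell\log N}M\Big)\qquad\text{for all }i.$$

By Lemma 4(a), the centered $Q_i^=$-forms of $\tilde x$ and $\tilde g$ are likely to be $O\big(N^{1/2+\epsilon}(L^{-1/2}+M^{-1/4})\big)$.

**Regularization.** Let $\delta\in[0,1]$, and add independent noises $\delta\zeta$ and $\delta\zeta'$ to $\tilde x$ and $\tilde g$. The matrices $Q_i^{\ne}$ have zero diagonal. So, by Lemmas 3 and 4(a), their forms are likely to change by $O(\delta N^{1/2+\epsilon})$. If a lower bound $\sigma^2I$ is given, take $\delta=0$ and $\sigma_*=\min\{\sigma,1\}$. Otherwise take $\delta=\sigma_*=L^{-1/2}$.

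**Replacement.** Let $z^r$ be a vector with independent color classes. The colors up to $r$ are distributed as in $\tilde g+\delta\zeta'$, and the others as in $\tilde x+\delta\zeta$. We couple $z^{r-1}$ and $z^r$ so that they agree outside color $r$. Let $z$ be their common part, set to zero on color $r$.

Given $z$, the $Q_i^{\ne}$-forms are affine in the entries of color $r$, with coefficients

$$A_{it}=2(Q_i^{\ne}z)_t.$$

By Lemma 3, these coefficients are likely to be $O(N^\epsilon)$. The columns of $A$ then have norm $O(N^\epsilon\sqrt d)$.

Round the entries of $A$ to multiples of $1/N$. There are countably many rounded matrices, so the following choice is measurable in $z$. For each rounded matrix, use the coupling that Theorem 1 provides for color $r$, after dividing the matrix by its largest column norm. The theorem applies by Lemma 1(c), with lower bound $\sigma_*^2I$. Conditionally on $z$, the new entries have the required Gaussian law. They are thus independent of $z$, and $z^r$ has the correct law.

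Rounding costs at most $\max_t|z_t^{r-1}-z_t^r|$, which is likely to be $O(N^\epsilon)$. Hence one replacement is likely to change every form by $O(N^{2\epsilon}\sqrt d\,\sigma_*^{-c})$.

**Conclusion.** Glue these couplings along the chain

$$x,\ \tilde x,\ z^0,\ z^1,\dots,\ z^L,\ \tilde g,\ g.$$

The expectations removed by centering cancel, since they depend only on covariances. The total error is likely to be at most

$$CN^{1/2+2\epsilon}\Big(M^{-1/4}+L^{-1/2}+L\sigma_*^{-c}\sqrt{d/N}\Big).$$

With a lower bound on the covariance, take $L=\lceil(N/d)^{1/3}\rceil$. This gives $\theta=1/6$. Otherwise take $L=\lceil(N/d)^{1/(3+c)}\rceil$, which gives $\theta=1/(6+2c)$. Finally, replace $\epsilon$ by $\epsilon/2$. ∎

### D. Proof of Theorem 3

For all three estimators, $\hat\Phi_k-\hat\Phi_k^g$ is a trigonometric polynomial of degree less than $M$. By Bernstein's inequality for derivatives, its supremum is at most twice its maximum over $8M$ equally spaced frequencies. It suffices to work on this grid.

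Consider first the known-mean estimator, and let $x\in\mathbb R^{nN}$ be the stacked centered record. The real and imaginary parts of the entries of $k\hat\Phi_k(s)$ on the grid are $d=16n^2M$ quadratic forms in $x$. By (2), their symmetric matrices have entries of modulus at most $\kappa^3/M$. Each row has at most $2M$ nonzero entries.

After multiplication by $\sqrt M/(2\kappa^3)$, these matrices satisfy the hypotheses of Theorem 2, with $D$ enlarged if necessary. Since $kM/\kappa\le N\le kM$, the resulting error is at most

$$\frac{CN^{1/2+\epsilon}}{k\sqrt M}\big(k^{-\theta}+M^{-1/4}\big)\le\mathcal E.$$

Now estimate the mean, keeping the same coupling. Let $a_i$ be the weight vector of $\hat y_i(s)$, and let $b_i$ be the weight vector of $h(s)m_i$. For $i\ge1$, the weights of $\hat\mu_i$ are nonnegative, sum to $1$, and are at most $\kappa/(iM)$. Since $|h(s)|^2\le M$, both algorithms satisfy

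$$\sum_{i<k}|b_i|^2\le\kappa(1+\ln k).$$

Estimating the mean adds to $k\hat\Phi_k(s)$ a quadratic expression in the centered data, with coefficient matrix

$$\sum_i\big(b_ib_i^\star-a_ib_i^\star-b_ia_i^\star\big).$$

The $a_i$ are unit vectors, and each time lies in at most $\kappa$ of their supports. So this matrix has Frobenius norm at most

$$\sum_i|b_i|^2+2\Big(\kappa\sum_i|b_i|^2\Big)^{1/2}=O(\log 2k).$$

The added expression has the same expectation for $y$ and $g$. By Lemma 4(a), its contribution to $\hat\Phi_k-\hat\Phi_k^g$ is likely to be $O(N^\epsilon/k)$, which is absorbed in $\mathcal E$.

In the online algorithm, the choice $\hat\mu_0=0$ adds the further term

$$\frac1k\Big(\tilde y_0(h\mu)^\star+h\mu\,\tilde y_0^\star+|h|^2\mu\mu^\top\Big).$$

Its last part is the same for $y$ and $g$. By Lemma 3, the rest is likely to be $O(N^\epsilon|\mu|\sqrt M/k)$. ∎

### E. Proof of Corollary 2

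For Gaussian data, the known-mean estimate at a fixed frequency is distributed as $\sum_ia_i\zeta_i^2$, with $0\le a_i\le\kappa\|\Sigma\|/k\le C/k$. Its mean is $\bar\Phi(s)$. By Isserlis' formula, its variance is $2\sum_ia_i^2=V_k(s)$. The inequality of Laurent and Massart [25, Lemma 1] states that

$$\mathbb P\Big(\Big|\sum_ia_i(\zeta_i^2-1)\Big|>2\Big(r\sum_ia_i^2\Big)^{1/2}+2r\max_ia_i\Big)\le2e^{-r}.$$

A union bound over $\Omega$ and Theorem 3 give the claim for a known mean.

The batch estimate differs from the known-mean estimate by products of two factors, each equal to $k^{-1}\sum_i\tilde y_i$, to $h(\hat\mu_k-\mu)$, or to a conjugate of these. By Lemma 3, each factor is $O(k^{-1/2})$ in every $L_q$. Using the same frequency grid, the difference is likely to be $O(N^\epsilon/k)$ uniformly in $s$. ∎

## VII. Examples

The following examples show the limits of Theorem 1 and Corollary 1.

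**The factor $\sqrt d$ is necessary.** Let $y[t]$ be independent random signs. Take $\Omega=\{l/d:0\le l<d\}$, read modulo $1$, and $r=d$. For every coupling, Parseval's identity gives

$$\max_{s\in\Omega}\Big|\sum_{t<d}(y[t]-g[t])e^{-j2\pi st}\Big|^2\ge\sum_{t<d}(|g[t]|-1)^2 .$$

The right side is of order $d$ by the law of large numbers.

**Slower polynomial decay is not enough.** Let $1/2<a<1$ and $N=2m$. Put $\eta=m^{-1/2}\sum_{t<m}\zeta_t$ and

$$x_t=\zeta_t+m^{-a}(\eta^2-1)1\{t\ge m\}.$$

The covariance is at least $I$. For the $\sigma$-algebras generated by the $\zeta_t$, we have $\gamma_q(\tau,x)\le C_q(1+\tau)^{-a}$, uniformly in $m$. With $\delta=m^{1/2-a}$, a Taylor expansion and Gaussian integration by parts give

$$\mathbb E\sin\Big(m^{-1/2}\sum_tx_t\Big)=-e^{-1}\delta+O(\delta^2).$$

For a Gaussian counterpart, this expectation is zero. If $|\sum_t(x_t-g_t)|\le r$ with probability at least $1-1/N$, the two expectations differ by at most $r/\sqrt m+2/N$. Hence $r$ is at least of order $N^{1-a}$.

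**Theorem 1 needs a lower bound on the covariance.** Let $m=L^2$, and concatenate $L$ independent periods of length $2m$, so that $N=2L^3$. The first half of period $i$ consists of independent standard Gaussian variables, with sum $\sqrt m\,\eta_i$. Every entry of the second half equals $(\eta_i^2-1)/m$. Then $\Gamma_{d,q}(x)\le C_q$, uniformly in $L$.

Let the rows of $A$ be the indicators of the $L$ first halves, together with the indicator of the union of all second halves. The columns are unit vectors, and

$$Ax=\Big(L\eta_1,\dots,L\eta_L,\sum_i(\eta_i^2-1)\Big),\qquad Ag=(L\eta_1',\dots,L\eta_L',G).$$

Here the $\eta_i'$ are independent standard Gaussian variables, and $G\sim\mathcal N(0,2L)$ is independent of them. If all coordinates agree within $r$, then

$$\Big|G-\sum_i(\eta_i'^2-1)\Big|\le r+\frac rL\sum_i(|\eta_i|+|\eta_i'|).$$

The right side is at most $3r$ with probability tending to one. The left side is at most $3r$ with probability $O(r/\sqrt L)$. So agreement with probability $1/2$ requires $r$ to be at least of order $N^{1/6}$.

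## VIII. Conclusion and Future Work

For $L$-mixing data of fixed dimension and constant mean, a batch Bartlett or Welch estimate satisfying (2) can be coupled with the same estimate for Gaussian data, uniformly in frequency. The coupling error is of lower order than $1/\sqrt k$ whenever $k$ and $M$ both grow at least like powers of $N$. The underlying coupling for linear statistics has error $O(N^\epsilon)$ when the covariance is bounded below, and the examples show that neither this condition nor the decay exponent in $L$-mixing can be relaxed.

We do not claim that the exponents in Theorems 2 and 3 are optimal, and the constants in the lower-order terms have not been evaluated. Running the smoothing flow directly on quadratic statistics might improve the exponents. It would also be useful to let the data dimension grow with $N$.

## References

[1] Y. Zheng and A. Lamperski, "Non-asymptotic analysis of classical spectrum estimators for $L$-mixing time-series data with estimated means," arXiv:2504.00217.

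[2] A. Lamperski, "Nonasymptotic pointwise and worst-case bounds for classical spectrum estimators," *IEEE Trans. Signal Process.*, 2023.

[3] L. Gerencsér, "On a class of mixing processes," *Stochastics*, 1989.

[4] W. Liu and W. B. Wu, "Asymptotics of spectral density estimates," *Econometric Theory*, 2010.

[5] J. Yang and Z. Zhou, "Spectral inference under complex temporal dynamics," arXiv:1812.07706.

[6] J. Chang, Q. Jiang, T. S. McElroy, and X. Shao, "Statistical inference for high-dimensional spectral density matrix," arXiv:2212.13686.

[7] J.-P. Kreiss, A. Leucht, and E. Paparoditis, "Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density," arXiv:2407.12316.

[8] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, 1975.

[9] I. Berkes, W. Liu, and W. B. Wu, "Komlós–Major–Tusnády approximation under dependence," *Ann. Probab.*, 2014.

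[10] S. Bonnerjee, S. Karmakar, and W. B. Wu, "Gaussian approximation for non-stationary time series with optimal rate and explicit construction," arXiv:2408.02913.

[11] "Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes," arXiv:2612.25775.

[12] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[13] T. Bonis, "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem," *Probab. Theory Related Fields*, 2020.

[14] Y. Ruan, "Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions," arXiv:2611.33258.

[15] M. Liu, J. Yang, and Z. Zhou, "Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality," arXiv:2506.08723.

[16] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

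[17] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 2015.

[18] J. Fischer, "Quantitative normal approximation for sums of random variables with multilevel local dependence structure," preprint, 2019.

[19] F. Nazarov, S. Treil, and A. Volberg, "The $Tb$-theorem on non-homogeneous spaces," *Acta Math.*, 2003.

[20] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, 2010.

[21] R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions," *SIAM J. Comput.*, 2013.

[22] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures Algorithms*, 1998.

[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[24] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

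[25] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
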